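\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\HD}{\mathsf{C}^{\mathrm{HD}}}
\newcommand{\FD}{\mathsf{C}^{\mathrm{FD}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{A Short Proof of One- and Two-Relay Simplification for Gaussian Half-Duplex Diamond Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the selection of one or two relays in a Gaussian Half-Duplex (HD) diamond network with $N$ relays. By a theorem of Cardone, Fragouli and Tuninetti, the best $k\in\{1,2\}$ relays retain, in the worst case, a fraction of the approximate (constant-gap) capacity that equals $\frac{k}{k+1}$ for $N=k+1$ and tends to $\frac{k}{4}$ as $N\to\infty$. We give a short elementary proof of all four guarantees and of their tightness. It needs no earlier relay selection theorem, linear programming duality, table of cuts or numerical evaluation. For large $N$, both guarantees come from one cut and one two-state schedule. The same argument shows that, for every $N\geq2$, two HD relays retain half of the approximate Full-Duplex (FD) capacity, as those authors conjectured.
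\end{abstract}

\section{Introduction}
Network simplification~\cite{NOF} asks how much capacity survives when all but $k$ of the $N$ relays of a wireless network are switched off. For Gaussian Half-Duplex (HD) diamond networks, Cardone, Fragouli and Tuninetti~\cite[Theorem~1]{CFT} gave the worst-case answer, up to a constant gap, in four cases. One relay retains $\frac12$ when $N=2$ and $\frac14$ when $N\to\infty$. Two relays retain $\frac23$ when $N=3$ and $\frac12$ when $N\to\infty$.

The approximate HD capacity is a max-min over $2^N$ listen/transmit states and $2^N$ cuts. We prove the theorem without solving this optimization. The main step is to rank the relays by their weaker link. If $m_1\geq m_2$ are the two largest weaker-link capacities, then the whole network has a cut of value at most $m_1+m_2$, even in Full-Duplex (FD). The two corresponding relays achieve $\frac12(m_1+m_2)$ by taking turns. The guarantees for $N=2$ and $N=3$ follow from two inequalities about maxima of numbers.

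\smallskip
\noindent{\bf Related Work.}
The proof in~\cite{CFT} imports its two large-$N$ guarantees. The fraction $\frac14$ is deduced from the FD theorem of Nazaroglu, \"Ozg\"ur and Fragouli~\cite{NOF}. The fraction $\frac12$ is a theorem of Brahma and Fragouli~\cite{BF}, proved by linear programming duality. The case $N=3$ combines a partition lemma, a comparison of the sizes of minimum cuts and a table of twelve cut inequalities. Tightness for large $N$ is supported there by a numerical plot.

Two later papers prove more general statements, which we do not reprove. Cardone, Ezzeldin, Fragouli and Tuninetti~\cite{CEFT} obtained the tight fraction $\frac{N-1}{N}$ for $k=N-1$. They use an inequality for submodular functions of many sets to turn $N$ subnetwork cuts into $N-1$ cuts of the whole network. Jain, Mohajer and Cardone~\cite{JMC} obtained the tight fraction $1/(2+2\cos\frac{2\pi}{N+2})$ for $k=1$ through a sequence of optimization problems. Neither formula gives the two-relay guarantee for large $N$.

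Several of our ingredients are borrowed. Cutting each relay at a weak link is the idea of the one-relay FD argument in~\cite{NOF}. Two relays that take turns appear in~\cite{BMK,BF}, and two subnetworks run out of phase appear in~\cite{EPSA}. Lemma~\ref{lem:add} is the one-relay case of the partition lemma of~\cite{CFT}, and is proved below. Inequality~\eqref{eq:max} is an instance of submodularity and is one row of the table in~\cite{CFT}. The examples are also known networks: the small ones come from~\cite{CFT}, and the large one is the staircase of~\cite[Lemma~2]{NOF} with every relay duplicated, as in~\cite{CEFT}.

What we add is the bound $m_1+m_2$, which matches the alternating schedule and so replaces both imported theorems, and a direct contradiction for $N=3$, which makes the rest of the table and the cut construction of~\cite{CEFT} unnecessary. The two lemmas behind the guarantees also verify the large example.

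\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states and proves the theorem and then compares with FD. Section~\ref{sec:concl} concludes.

\section{System Model and Known Results}
\label{sec:model}
We write $[1:n]=\{1,\ldots,n\}$ and $\cN=[1:N]$. A maximum over the empty set is $0$.

A source with input $X_0$ reaches a destination with output $Y_{N+1}$ through the channel
\begin{align*}
Y_i&=(1-S_i)h_iX_0+Z_i,\quad i\in\cN,\\
Y_{N+1}&=\textstyle\sum_{i\in\cN}S_ig_iX_i+Z_{N+1}.
\end{align*}
Relay $i$ listens if $S_i=0$ and transmits if $S_i=1$. The inputs have average power at most one, the noises are independent standard complex Gaussians, and the gains are fixed and known to all nodes. The links of relay $i$ have capacities $\ell_i=\log(1+|h_i|^2)$ and $r_i=\log(1+|g_i|^2)$, which can be any nonnegative numbers.

A \emph{schedule} $\lambda$ is a distribution of the state $(S_1,\ldots,S_N)$. Given a schedule, define for $\cA\subseteq\cN$
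\[
L(\cA)=\mathbb{E}\max_{i\in\cA}(1-S_i)\ell_i,\qquad
R(\cA)=\mathbb{E}\max_{i\in\cA}S_ir_i.
\]
A \emph{cut} of the subnetwork $\cK\subseteq\cN$ is a set $\cA\subseteq\cK$, and its value is $L(\cA)+R(\cK\setminus\cA)$. Let $F(\cK)$ be the smallest value of a cut of $\cK$. In particular, with $p_i=\mathbb{P}[S_i=0]$,
\begin{equation}
\label{eq:single}
\begin{split}
F(\{i\})&=\min\{L(\{i\}),R(\{i\})\}\\
&=\min\{p_i\ell_i,(1-p_i)r_i\}.
\end{split}
\end{equation}
The \emph{approximate capacities} of $\cK$ in HD and FD are
\begin{align*}
\HD_{\cK}&=\max_{\lambda}F(\cK),\\
\FD_{\cK}&=\min_{\cA\subseteq\cK}\Big(\max_{i\in\cA}\ell_i+\max_{i\in\cK\setminus\cA}r_i\Big).
\end{align*}
Comparing cut by cut gives $\HD_{\cK}\leq\FD_{\cK}$. For the best $k$ relays we write $\HD_{k,N}=\max_{|\cK|=k}\HD_{\cK}$.

The Shannon capacity of the HD network in which only the relays in $\cK$ are active differs from $\HD_{\cK}$ by at most a constant $\mathsf{G}=O(N)$ that does not depend on the gains~\cite{CTKS}. As in~\cite{CFT}, this fact gives the results their operational meaning. No proof below uses it.

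\section{The Fraction Retained by One or Two Relays}
\label{sec:main}
Let $\rho_{k,N}$ be the infimum of $\HD_{k,N}/\HD_{\cN}$ over all $N$-relay networks with $\HD_{\cN}>0$. The following is~\cite[Theorem~1]{CFT}, with the regime $N\gg1$ made quantitative.

\begin{thm}
\label{thm:main}
Every Gaussian HD diamond network with $N$ relays satisfies $\HD_{k,N}\geq\alpha\,\HD_{\cN}$, where
\[
\alpha=\begin{cases}
1/2 & k=1,\ N=2,\\
2/3 & k=2,\ N=3,\\
1/4 & k=1,\ \text{any } N\geq2,\\
1/2 & k=2,\ \text{any } N\geq2.
\end{cases}
\]
The first two fractions are tight: $\rho_{1,2}=\frac12$ and $\rho_{2,3}=\frac23$. The last two are tight as $N\to\infty$: for $k\in\{1,2\}$ and $N\geq2$,
\begin{equation}
\label{eq:rho}
\frac k4\leq\rho_{k,N}\leq\frac k4\left(1+\frac1{\lfloor N/2\rfloor}\right).
\end{equation}
\end{thm}

\begin{rem}
It follows that the selected relays achieve $\alpha$ times the Shannon capacity of the whole network, less at most $2\mathsf{G}$. Every example below has a free scale $c>0$. Letting $c\to\infty$ shows that an additive constant gap cannot improve the fractions.
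\end{rem}

The proof uses one lower bound and one upper bound.

\begin{lem}
\label{lem:alt}
If $\cP$ and $\cQ$ are disjoint, possibly empty, subsets of $\cK$, then $\HD_{\cK}\geq\frac12\big(\FD_{\cP}+\FD_{\cQ}\big)$.
\end{lem}
\begin{IEEEproof}
For half of the time let $\cP$ listen and $\cQ$ transmit, and for the other half exchange their roles. Whatever the other relays do, every cut $\cA$ of $\cK$ satisfies
\begin{align*}
2L(\cA)&\geq\max_{i\in\cP\cap\cA}\ell_i+\max_{i\in\cQ\cap\cA}\ell_i,\\
2R(\cK\setminus\cA)&\geq\max_{i\in\cP\setminus\cA}r_i+\max_{i\in\cQ\setminus\cA}r_i.
\end{align*}
The two terms involving $\cP$ add up to at least $\FD_{\cP}$, and those involving $\cQ$ to at least $\FD_{\cQ}$.
\end{IEEEproof}

\begin{lem}
\label{lem:add}
Under any schedule, $F(\cK\cup\{i\})\leq F(\cK)+F(\{i\})$ for all $\cK\subseteq\cN$ and $i\in\cN\setminus\cK$.
\end{lem}
\begin{IEEEproof}
Take a minimum cut of $\cK$. Since $\max\{x,y\}\leq x+y$ for $x,y\geq0$, placing $i$ inside the cut adds at most $L(\{i\})$ to its value, and placing $i$ outside adds at most $R(\{i\})$. Choose the cheaper side.
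\end{IEEEproof}

\subsection{The case $k=1$ and $N=2$}
Under an optimal schedule for $\cN$, Lemma~\ref{lem:add} gives
\[
\HD_{\cN}\leq F(\{1\})+F(\{2\})\leq2\,\HD_{1,2}.
\]

\noindent{\bf Example.}
Give all four links capacity $c$. Then $\HD_{\cN}\geq c$ by Lemma~\ref{lem:alt} and $\HD_{1,2}\leq c/2$ by~\eqref{eq:single}. Hence $\rho_{1,2}=\frac12$.

\subsection{The case $k=2$ and $N=3$}
Fix an optimal schedule for $\cN$ and write $F(\cN)=\HD_{\cN}=3t$. Suppose that $\HD_{2,3}<2t$, so that $F(\cK)<2t$ for every pair $\cK$.

By Lemma~\ref{lem:add}, every relay has $F(\{i\})>t$, that is, $L(\{i\})>t$ and $R(\{i\})>t$. A cut that separates the two relays of a pair therefore has value above $2t$. So each pair $\cK$ has $L(\cK)<2t$ or $R(\cK)<2t$. Two of the three pairs, say $\{1,2\}$ and $\{1,3\}$, satisfy this with the same function $T\in\{L,R\}$.

For all real $x,y,z$,
\begin{equation}
\label{eq:max}
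\max\{x,y,z\}+x\leq\max\{x,y\}+\max\{x,z\},
\end{equation}
because one term on the right equals $\max\{x,y,z\}$ and the other is at least $x$. Applying this in each state and averaging gives
\[
T(\cN)\leq T(\{1,2\})+T(\{1,3\})-T(\{1\})<3t.
\]
But $T(\cN)$ is the value of the cut $\cA=\cN$ or $\cA=\emptyset$, so it is at least $3t$. This contradiction proves $\HD_{2,3}\geq\frac23\HD_{\cN}$.

\smallskip
\noindent{\bf Example.}
For $0<\epsilon<1$, take
\[
(\ell_1,r_1)=(c,3c/\epsilon),\quad(\ell_2,r_2)=(\ell_3,r_3)=(3c,2c).
\]
Under any schedule, $F(\{2,3\})\leq R(\{2,3\})\leq2c$. For $j\in\{2,3\}$, the pair $\{1,j\}$ has two cuts of values
\[
L(\{1,j\})\leq(1+2p_j)c,\quad L(\{1\})+R(\{j\})\leq(3-2p_j)c,
\]
and their average is at most $2c$. Thus $\HD_{2,3}\leq2c$.

In the whole network let exactly one relay transmit at a time: relay $1$ with probability $\epsilon$, and relays $2$ and $3$ with probability $\frac{1-\epsilon}2$ each. A cut with $1\notin\cA$ has value at least $\epsilon r_1=3c$. If $1\in\cA$, assign to each $j\in\{2,3\}$ two terms of the cut value: the maximum in $L(\cA)$ when $1$ and $j$ listen, and the maximum in $R(\cN\setminus\cA)$ when $j$ transmits. They are $3c$ and $0$ if $j\in\cA$, and $c$ and $2c$ otherwise. These four distinct terms total $6c$ and each has weight $\frac{1-\epsilon}{2}$. Therefore $\HD_{\cN}\geq3c(1-\epsilon)$, and $\epsilon\to0$ gives $\rho_{2,3}=\frac23$.

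\subsection{The cases $k\in\{1,2\}$ and $N\gg1$}
The argument works for every $N\geq2$. Put $m_i=\min\{\ell_i,r_i\}=\FD_{\{i\}}$ and label the relays so that $m_1\geq m_2\geq\cdots\geq m_N$. The cut $\cA=\{i:\ell_i\leq r_i\}$ crosses the weaker link of every relay. Hence
\begin{equation}
\label{eq:cut}
\HD_{\cN}\leq\FD_{\cN}\leq\max_{i\in\cA}m_i+\max_{i\in\cN\setminus\cA}m_i\leq m_1+m_2,
\end{equation}
where the last step holds because the two maxima range over disjoint sets. Lemma~\ref{lem:alt}, with $\cP=\{1\}$ and with $\cQ=\{2\}$ or $\cQ=\emptyset$, gives
\begin{equation}
\label{eq:ach}
\HD_{2,N}\geq\frac{m_1+m_2}2,\qquad
\HD_{1,N}\geq\frac{m_1}2\geq\frac{m_1+m_2}4.
\end{equation}
Both guarantees follow from~\eqref{eq:cut} and~\eqref{eq:ach}.

\smallskip
\noindent{\bf Example.}
Let $n=\lfloor N/2\rfloor$, and let $\cP$ and $\cQ$ be two disjoint copies of the $n$-relay network
\[
\ell_i=ic,\qquad r_i=(n+1-i)c,\qquad i\in[1:n].
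\]
If $N$ is odd, add a relay whose links have capacity $0$.

Given a cut of one copy, let $a$ be its largest index, with $a=0$ for the empty cut. If $a=n$, the cut crosses a link of capacity $nc$. Otherwise relay $a+1$ lies outside the cut, and the FD value is at least $ac+r_{a+1}=nc$. So $\FD_{\cP}=\FD_{\cQ}\geq nc$, and Lemma~\ref{lem:alt} gives $\HD_{\cN}\geq nc$.

On the other hand, by~\eqref{eq:single}, every relay satisfies
\[
F(\{i\})\leq\sqrt{p_i(1-p_i)\,\ell_ir_i}\leq\frac{\ell_i+r_i}4\leq\frac{(n+1)c}4
\]
under every schedule. Lemma~\ref{lem:add} then gives $\HD_{k,N}\leq k(n+1)c/4$. Dividing by $nc$ yields the upper bound in~\eqref{eq:rho} and completes the proof of Theorem~\ref{thm:main}.

\subsection{HD selection versus FD capacity}
Since~\eqref{eq:cut} bounds the FD capacity, we also obtain the following statement. In~\cite{CFT} it is conjectured for general $N$, and proved for $k=2$, $N\leq3$ by a case analysis of closed-form two-relay capacities.

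\begin{cor}
\label{cor:fd}
For $2\leq k\leq N$, every Gaussian diamond network satisfies $\HD_{k,N}\geq\frac12\FD_{\cN}$, and the factor $\frac12$ is tight.
\end{cor}
\begin{IEEEproof}
With the relays labelled as in~\eqref{eq:cut}, apply Lemma~\ref{lem:alt} to $\cK=[1:k]$, $\cP=\{1\}$ and $\cQ=\{2\}$, and then use~\eqref{eq:cut}. For tightness, let $\ell_1=r_1=c$ and let all other links have capacity $0$. Then $\FD_{\cN}=c$, while $\HD_{k,N}\leq c/2$ by~\eqref{eq:single} and Lemma~\ref{lem:add}.
\end{IEEEproof}

\begin{rem}
The pair used in~\eqref{eq:ach} is found in one pass over the relays, and its schedule does not depend on the gains. In each half of the time, the source sends to one relay while the other relay sends to the destination. These two links do not interfere, so decode-and-forward with point-to-point codes achieves $\frac12(m_1+m_2)$ with no gap.
\end{rem}

\section{Conclusions and Future Work}
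\label{sec:concl}
The four guarantees of~\cite[Theorem~1]{CFT} follow from an alternating schedule, the cut through the weaker links and two inequalities about maxima. Their tightness can be checked by hand. For $k\geq3$, Lemma~\ref{lem:alt} turns any two disjoint FD subnetworks into an HD guarantee. It would be interesting to know how close this comes to the true value of $\rho_{k,N}$, which is not determined here.

\end{document}
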